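\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\A}{\mathbb{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Sharp chattering rates for relaxed mean-field stochastic control problems with Lipschitz coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast strict controls can approximate relaxed controls of a mean-field stochastic differential equation with controlled drift and diffusion. The coefficients are bounded, Lipschitz in the state and its mean, and $1/2$-H\"older in time. The diffusion may degenerate, and the action space is any compact metric space. Every relaxed state can be coupled with the state of a strict control that is constant on each of $N$ equal intervals, with root mean square error $O(N^{-1/2})$ at each time and $O(\sqrt{\log N/N})$ in the uniform norm. For costs of the same regularity, the error on the value is $O(N^{-1/2})$. This improves the bound $O(N^{-1/4})$ known without mean-field terms. We prove that all three rates are optimal in this class. Moreover, if the averaged covariance of a relaxed control is attained by no action on a set of positive measure, then its state cannot be approximated faster than $N^{-1/2}$, even with $N$ switches at stopping times.
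\end{abstract}

\textbf{Key words}: Mean-field stochastic differential equation; relaxed control; chattering lemma; piecewise constant control; coupling; lower bound.

\textbf{MSC 2020 subject classifications}: 93E20, 60H10, 49M25.

\section{Introduction}

This paper concerns the approximation of relaxed controls by strict ones, for mean-field stochastic differential equations (MFSDE) with a controlled diffusion coefficient. The relaxed state is then driven by a martingale measure, see \cite{EKNJ,EM,Mel}. Bahlali, Mezerdi and Mezerdi \cite{BMM} prove that the relaxed mean-field problem has an optimal control. They use the chattering lemma to identify its value with that of the strict problem, and they suggest that their approximation procedure may be useful numerically. It comes with no rate. The same is true of the recent chattering theorem of Asadzade, Meherrem and Mahmudov \cite{AMM}, who also explain why they let the Brownian motion depend on the approximating control. We ask what accuracy is possible when the control changes at most $N$ times.

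Without mean-field terms, the error on the value has been studied by dynamic programming. For controls that are constant on $N$ equal intervals, Krylov \cite{Kr} obtained the bound $N^{-1/6}$. Jakobsen, Picarelli and Reisinger \cite{JPR} improved it to $N^{-1/4}$. They describe this provable rate as optimal in their setting, and it is the best general bound known to us for degenerate equations with Lipschitz data. For mean-field problems, Reisinger, Stockinger and Zhang \cite{RSZ} reach $N^{-1/2}$ in a linear-convex class, where the optimal control is H\"older continuous in time.

Our first objective is to prove the rate $N^{-1/2}$ for all bounded coefficients that are Lipschitz in space and $1/2$-H\"older in time. No convexity, ellipticity or regularity of the control is needed. The rate holds for the value (Corollary \ref{cor}) and for the state process itself, uniformly over all relaxed controls. In the uniform norm on paths there is an additional factor $\sqrt{\log N}$ (Theorem \ref{main}).

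Our second objective is to show that no further improvement is possible. The main lower bound (Theorem \ref{lower}) applies to each relaxed control whose averaged covariance is not, almost everywhere, that of some action. It allows switches at arbitrary stopping times. Scalar examples then show that the logarithm is necessary on the uniform grid, and that the rate for the value is sharp (Propositions \ref{log} and \ref{value}). A lower bound of the same order, for a different problem, was proved by C.~and S.~Geiss \cite{GG}. They approximate certain stochastic integrals along random time nets, with the Brownian motion held fixed.

The upper bound is proved in two stages. We first choose the actions so that the accumulated drift and covariance stay within $O(1/N)$ of the relaxed ones. This adapts the balancing argument of B\'ar\'any and Grinberg \cite{BG}, and is related to sum-up rounding in deterministic control \cite{SBD}. We then choose the noise so that the martingale part of the relaxed state is the Kalman--Bucy filter of the discrete martingale, started from a small Gaussian error. Gaussian filters of this kind appear in the insider trading model of Back and Pedersen \cite{BP}, and a related construction underlies Eldan's Skorokhod embedding \cite{El}. Here the filter turns an error $1/N$ on the brackets into an error $N^{-1/2}$ on the martingales, in any dimension.

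\section{Assumptions and preliminaries}

Let $\A$ be a compact metric space, $T>0$ and $x\in\R^n$. Vectors and matrices carry the Euclidean norm. We use the following assumptions, where $L>0$.

\medskip
$\mathbf{(H_1)}$ The functions $b$ and $\sigma$, from $[0,T]\times\R^n\times\R^n\times\A$ to $\R^n$ and $\R^{n\times d}$, are continuous and bounded by $L$. For $f=b,\sigma$,
\[
|f(t,x,y,a)-f(t',x',y',a)|\le L\left(|t-t'|^{1/2}+|x-x'|+|y-y'|\right).
\]

$\mathbf{(H_2)}$ The real function $h$ satisfies the same conditions, and $g:\R^n\times\R^n\to\R$ is $L$-Lipschitz.

\medskip
These are the standing assumptions of \cite[Section 3]{BMM}, in any dimension, with a modulus of continuity in time as in \cite{Kr,JPR}. The letters $C$ and $c$ denote positive constants that depend only on $n,d,L,T$. We put $\Gamma=\sigma\sigma^*$.

A strict control is a progressively measurable $\A$-valued process $u$, on a filtered probability space that carries a $d$-dimensional Brownian motion $W$. Its state $X^u$ solves
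\begin{equation}\label{strict}
dX^u_t=b(t,X^u_t,E(X^u_t),u_t)\,dt+\sigma(t,X^u_t,E(X^u_t),u_t)\,dW_t,\qquad X^u_0=x.
\end{equation}

A relaxed control is a progressively measurable process $(\mu_t)$ of probability measures on $\A$, defined on some space $(\Omega,\F,(\F_t),P)$. It comes with a vector $M$ of $d$ mutually orthogonal, continuous, orthogonal martingale measures of intensity $\mu_t(da)dt$. Its state solves
\begin{equation}\label{relaxed}
X_t=x+\int_0^t\!\!\int_\A b(\Theta_s,a)\,\mu_s(da)\,ds+Z_t,\qquad Z_t=\int_0^t\!\!\int_\A\sigma(\Theta_s,a)\,M(da,ds),
\end{equation}
where $m(s)=E(X_s)$ and $\Theta_s=(s,X_s,m(s))$. Under $\mathbf{(H_1)}$ both equations have unique solutions, by the usual fixed point argument (see \cite[Theorem 3.3]{BMM}). All that we use about $M$ is that $Z$ is a continuous martingale with matrix bracket
\[
\langle Z\rangle_t=\int_0^t\overline\Gamma_s\,ds,\qquad \overline\Gamma_s=\int_\A\Gamma(\Theta_s,a)\,\mu_s(da).
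\]
The cost is
\[
J(\mu)=E\Big(\int_0^T\!\!\int_\A h(\Theta_t,a)\,\mu_t(da)\,dt+g(X_T,m(T))\Big),
\]
and $V$ is its infimum over all relaxed controls. A strict control is identified with $\mu_t=\delta_{u_t}$.

\begin{definition}
Let $N\ge2$, $\Delta=T/N$ and $t_k=k\Delta$.

i) $\mathcal U_N$ is the set of strict controls of the form $u_t=\alpha_k(W_{t_1},\dots,W_{t_k})$ on $[t_k,t_{k+1})$, with $\alpha_k$ Borel and $\alpha_0$ constant. We put $V_N=\inf\{J(u):u\in\mathcal U_N\}$.

ii) $\mathcal S_N$ is the set of strict controls, on any filtered space, whose paths are right-continuous step functions with an expected number of jumps at most $N$.
\end{definition}

Thus $\mathcal U_N\subset\mathcal S_N$. The controls of $\mathcal U_N$ are available on every space that carries a Brownian motion. A coupling of $X^u$ and $X$ is a realization of their two laws on one probability space.

\section{The rate of approximation of the relaxed model}

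\subsection{A quantitative chattering theorem}

\begin{theorem}\label{main}
Assume $\mathbf{(H_1)}$. For every relaxed control with state $X$ and every $N\ge2$, there exist $u\in\mathcal U_N$ and a coupling of $X^u$ and $X$ such that
\begin{equation}\label{rates}
\sup_{t\le T}E|X^u_t-X_t|^2\le\frac CN,\qquad E\sup_{t\le T}|X^u_t-X_t|^2\le\frac{C\log N}{N}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Under $\mathbf{(H_1)}$ and $\mathbf{(H_2)}$, we have $0\le V_N-V\le CN^{-1/2}$.
\end{corollary}

\begin{proof}
Add to the state a coordinate that starts at $0$ and has drift $h$ and no noise. The enlarged system satisfies $\mathbf{(H_1)}$ with constant $2L$. The cost becomes the expectation of a Lipschitz function of the terminal state and its mean. Theorem \ref{main} therefore gives, for every $\mu$, a control $u\in\mathcal U_N$ with $|J(u)-J(\mu)|\le CN^{-1/2}$.
\end{proof}

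The proof of Theorem \ref{main} rests on two lemmas.

\subsection{The choice of the actions}

At time $t_k$ we select an action $a_k$, together with a past time $s_k$ at which its coefficients are evaluated. The age of a time $s\le t_k$ is measured by
\[
w_k(s)=t_k-s+|Z_{t_k}-Z_s|^2.
\]

\begin{lemma}\label{actions}
Assume $\mathbf{(H_1)}$ and let $q=n^2+n+1$. There exist $\F_{t_k}$-measurable variables $(s_k,a_k)\in[0,t_k]\times\A$, for $1\le k\le N-1$, with the following properties.

i) For $f=b,\Gamma$, for $0\le k\le N-1$ and for $t\in[t_k,t_{k+1}]$,
\[
\Big|\Delta\sum_{j=1}^kf(\Theta_{s_j},a_j)-\int_0^t\!\!\int_\A f(\Theta_s,a)\,\mu_s(da)\,ds\Big|\le(2q+1)\|f\|_\infty\,\Delta .
\]

ii) $\sum_{k=1}^{N-1}E\,w_k(s_k)\le(q+1)(1+L^2)T$.
\end{lemma}

\begin{proof}
Let $\nu_k$ be the probability measure $\Delta^{-1}\mu_s(da)ds$ on $[t_{k-1},t_k]\times\A$. We construct $\F_{t_k}$-measurable positive measures $\rho_k$ on $[0,t_k]\times\A$, each of mass $q$. Fix $a_0\in\A$ and put $\rho_0=q\,\delta_{(0,a_0)}$.

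Suppose that $\rho_{k-1}$ is given. The map
\[
G_k(s,a)=\big(b(\Theta_s,a),\ \Gamma(\Theta_s,a),\ w_k(s)\big)\in\R^q
\]
is continuous on the compact set $[0,t_k]\times\A$, and $\rho_{k-1}+\nu_k$ has mass $q+1$. By Carath\'eodory's theorem there is a measure $\rho_k'=\sum_{i=1}^{q+1}\lambda_i\delta_{(s^i,a^i)}$ on this set such that
\[
\lambda_i\ge0,\qquad\sum_i\lambda_i=q+1,\qquad\int G_k\,d\rho'_k=\int G_k\,d(\rho_{k-1}+\nu_k).
\]
The last equation is $\F_{t_k}$-measurable in $\omega$ and continuous in the unknowns $(\lambda_i,s^i,a^i)_i$, which range over a compact metric space. By Filippov's measurable selection lemma, the solution can be taken $\F_{t_k}$-measurable. At least one weight $\lambda_i$ is $\ge1$. Let $(s_k,a_k)$ be the first atom with such a weight, and put $\rho_k=\rho_k'-\delta_{(s_k,a_k)}$.

i) For $f=b,\Gamma$, the construction gives
\[
\sum_{j=1}^k\Big(f(\Theta_{s_j},a_j)-\int f(\Theta_s,a)\,d\nu_j\Big)=\int f(\Theta_s,a)\,d(\rho_0-\rho_k).
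\]
The right side has norm at most $2q\|f\|_\infty$. We multiply by $\Delta$ and add at most $\|f\|_\infty\Delta$ for the integral over $[t_k,t]$.

ii) Put $\Phi_k=\int w_k\,d\rho_k$. Then $\Phi_0=0$, $\Phi_k\ge0$, and
\[
\Phi_k+w_k(s_k)=\int w_k\,d\rho_{k-1}+\int w_k\,d\nu_k .
\]
For $s\le t_{k-1}$ we have
\[
w_k(s)=w_{k-1}(s)+\Delta+|Z_{t_k}-Z_{t_{k-1}}|^2+2(Z_{t_k}-Z_{t_{k-1}})\cdot(Z_{t_{k-1}}-Z_s).
\]
Since $\rho_{k-1}$ is $\F_{t_{k-1}}$-measurable, the integral of the last term against it has mean zero. Also $E|Z_t-Z_s|^2\le L^2|t-s|$ for deterministic $s,t$, and the time marginal of $\nu_k$ is deterministic. Hence
\[
E\Phi_k+E\,w_k(s_k)\le E\Phi_{k-1}+(q+1)(1+L^2)\Delta .
\]
It remains to sum over $k$.
\end{proof}

\subsection{The choice of the noise}

The next lemma holds for any continuous martingale $Z$ in $\R^n$ with $Z_0=0$.

\begin{lemma}\label{noise}
For $1\le k\le N-1$, let $\Sigma_k$ be an $\F_{t_k}$-measurable $n\times d$ matrix. Suppose that, for some constant $\kappa>0$,
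\begin{equation}\label{bracket}
\Big|\sum_{j=1}^k\Sigma_j\Sigma_j^*-\langle Z\rangle_t\Big|\le\kappa\qquad\text{for }0\le k\le N-1,\ t\in[t_k,t_{k+1}].
\end{equation}
Then there is a probability $\widetilde P$ on $\Omega\times\R^n\times(\R^d)^{N-1}$, with coordinates $(\omega,\eta,\xi_1,\dots,\xi_{N-1})$, such that:

i) the marginal of $\widetilde P$ on $\Omega$ is $P$;

ii) each $\xi_k$ is standard Gaussian and independent of $\mathcal G_k=\F_{t_k}\vee\sigma(\eta,\xi_1,\dots,\xi_{k-1})$;

iii) for $1\le k\le N$, the difference $D_k=\sum_{j=1}^{k-1}\Sigma_j\xi_j-Z_{t_k}$ satisfies
\[
\widetilde E\exp\big(|D_k|^2/(48\kappa)\big)\le2^{n/2}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1}: a change of measure.

Let $Q$ be the product probability under which $\omega$ has law $P$, $\eta$ has law $\mathcal N(0,2\kappa I)$ and the $\xi_k$ are standard Gaussian. Write $\varphi_S$ for the density of $\mathcal N(0,S)$. For $0\le k\le N-1$ and $t\in[t_k,t_{k+1}]$, put
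\[
Y_k=\eta+\sum_{j=1}^k\Sigma_j\xi_j,\qquad S_k(t)=2\kappa I+\sum_{j=1}^k\Sigma_j\Sigma_j^*-\langle Z\rangle_t,\qquad\pi_k(t,y)=\varphi_{S_k(t)}(y-Z_t).
\]
By (\ref{bracket}), $\kappa I\le S_k(t)\le3\kappa I$.

Under $Q$, $Z$ is a martingale for the filtration $\mathcal K_t=\F_t\vee\sigma(\eta,\xi_1,\dots,\xi_{N-1})$, and $Y_k$ is $\mathcal K_{t_k}$-measurable. The derivative of $S\mapsto\varphi_S$ in a symmetric direction $B$ is $\frac12\mathrm{tr}(B\nabla^2\varphi_S)$, while $dS_k(t)=-d\langle Z\rangle_t$. So the finite variation terms cancel in It\^o's formula for $\pi_k(t,Y_k)$. This process is positive and bounded, and is therefore a $(\mathcal K_t)$-martingale on $[t_k,t_{k+1}]$. It follows that
\[
\Lambda_0=1,\qquad\Lambda_k=\prod_{j=0}^{k-1}\frac{\pi_j(t_{j+1},Y_j)}{\pi_j(t_j,Y_j)}\quad(1\le k\le N)
\]
is a positive $Q$-martingale for $(\mathcal K_{t_k})$. We define $\widetilde P=\Lambda_NQ$.

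On $\mathcal K_{t_k}$, which contains $\mathcal G_k\vee\sigma(\xi_k)$, the density of $\widetilde P$ is $\Lambda_k$. This density is $\mathcal G_k$-measurable. Hence the conditional law of $\xi_k$ given $\mathcal G_k$ is the same under $\widetilde P$ and $Q$, which proves ii). Since $\Lambda_0=1$, the law of $\eta$ is also unchanged.

\textbf{Step 2}: the filter.

Fix $\omega$, and let $E^\omega$ denote integration in $(\eta,\xi)$ under $Q$. We claim that, for $0\le k\le N-1$ and every Borel $f\ge0$,
\begin{equation}\label{filter}
E^\omega[\Lambda_kf(Y_k)]=\int f(y)\pi_k(t_k,y)\,dy,\qquad E^\omega[\Lambda_{k+1}f(Y_k)]=\int f(y)\pi_k(t_{k+1},y)\,dy .
\end{equation}
The first identity holds for $k=0$ by the choice of $\eta$. For any $k$, applying the first identity to $f\,\pi_k(t_{k+1},\cdot)/\pi_k(t_k,\cdot)$ gives the second. If $k<N-1$, then $\xi_{k+1}$ is independent of $(\Lambda_{k+1},Y_k)$ under $E^\omega$. The convolution of $\pi_k(t_{k+1},\cdot)$ with $\mathcal N(0,\Sigma_{k+1}\Sigma_{k+1}^*)$ is $\pi_{k+1}(t_{k+1},\cdot)$. So the second identity for $k$ gives the first for $k+1$, and the claim follows.

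Taking $f=1$ gives $E^\omega\Lambda_N=1$, which proves i).

\textbf{Step 3}: the error.

The variable $G=Y_{k-1}-Z_{t_k}$ is $\mathcal K_{t_k}$-measurable. By (\ref{filter}), its law under $\widetilde P$ is a mixture of centered Gaussian laws with covariance at most $3\kappa I$. Therefore $\widetilde E\exp(|G|^2/(12\kappa))\le2^{n/2}$. The same bound holds for $\eta$. Since $D_k=G-\eta$, assertion iii) follows from $|D_k|^2\le2|G|^2+2|\eta|^2$ and the Cauchy--Schwarz inequality.
\end{proof}

\begin{remark}
Under $\widetilde P$, $Z$ remains a martingale for $(\F_t)$, but in general not for a filtration that also contains the past of the $\xi_k$. Below, every estimate on $X$ or $Z$ alone is obtained under $P$ and transferred by i).
\end{remark}

\subsection{Proof of Theorem \ref{main}}

Take $(s_k,a_k)$ from Lemma \ref{actions} and put $\Sigma_k=\sqrt\Delta\,\sigma(\Theta_{s_k},a_k)$. Then (\ref{bracket}) holds with $\kappa=(2q+1)L^2\Delta$. We work under the probability $\widetilde P$ of Lemma \ref{noise}, add independent variables when needed, and write $E$ for the expectation.

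\medskip
\textbf{Step 1}: a strict control with additional randomness.

Take a standard Gaussian vector $\xi_0$ and Brownian bridges $\beta^0,\dots,\beta^{N-1}$ of length $\Delta$, independent of each other and of the rest. Put $\overline W_0=0$ and
\begin{equation}\label{BM}
\overline W_t=\overline W_{t_k}+\frac{t-t_k}{\sqrt\Delta}\,\xi_k+\beta^k_{t-t_k},\qquad t\in[t_k,t_{k+1}].
\end{equation}
Consider the filtration equal to $\mathcal G_k\vee\sigma(\overline W_s,\,s\le t)$ for $t\in[t_k,t_{k+1})$, with $\mathcal G_0$ trivial. By Lemma \ref{noise} ii), the increments of $\overline W$ on $[t_k,t_{k+1}]$ form a Brownian motion independent of the $\sigma$-field at time $t_k$. So $\overline W$ is a Brownian motion for this filtration.

Let $u_t=a_k$ on $[t_k,t_{k+1})$, for $0\le k\le N-1$. This control is adapted. Let $\overline X$ be the solution of (\ref{strict}) with control $u$ and noise $\overline W$.

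\medskip
\textbf{Step 2}: comparison of $X$ with a process with frozen coefficients.

Put $\widehat X_t=x$ on $[0,t_1]$ and
\[
d\widehat X_t=b(\Theta_{s_k},a_k)\,dt+\sigma(\Theta_{s_k},a_k)\,d\overline W_t\qquad\text{on }[t_k,t_{k+1}],\ k\ge1 .
\]
By Lemma \ref{actions} i), $|\widehat X_{t_k}-X_{t_k}|\le|D_k|+C\Delta$ for $k\ge1$. Each of $X$ and $\widehat X$ is, in its respective filtration, an It\^o process with bounded coefficients. By the exponential martingale inequality, their oscillations on $[t_k,t_{k+1}]$ have Gaussian tails at scale $\sqrt\Delta$. Together with Lemma \ref{noise} iii), this gives
\[
E\exp\big(\Xi_k^2/(C\Delta)\big)\le C,\qquad\text{where }\Xi_k=\sup_{t_k\le t\le t_{k+1}}|\widehat X_t-X_t| .
\]
We bound the maximum of these exponentials by their sum and use Jensen's inequality. This yields
\begin{equation}\label{frozen}
\max_kE\,\Xi_k^2\le C\Delta,\qquad E\max_k\Xi_k^2\le C\Delta\log N .
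\end{equation}

\textbf{Step 3}: comparison of $\widehat X$ and $\overline X$.

Let $e(t)=E\sup_{s\le t}|\overline X_s-\widehat X_s|^2$. For $k\ge1$ and $s\in[t_k,t_{k+1})$,
\begin{align*}
|\overline X_s-X_{s_k}|&\le|\overline X_s-\widehat X_s|+\Xi_k+|X_s-X_{t_k}|+|X_{t_k}-X_{s_k}|,\\
|E(\overline X_s)-m(s_k)|&\le E|\overline X_s-\widehat X_s|+E\,\Xi_k+L(s-s_k).
\end{align*}
Moreover $s-s_k\le\Delta+w_k(s_k)$ and $|X_{t_k}-X_{s_k}|^2\le Cw_k(s_k)$. Hence, by $\mathbf{(H_1)}$ and (\ref{frozen}), for $f=b,\sigma$,
\[
E\big|f(s,\overline X_s,E(\overline X_s),a_k)-f(\Theta_{s_k},a_k)\big|^2\le C\big(e(s)+\Delta+E\,w_k(s_k)\big).
\]
Both $\overline X$ and $\widehat X$ are driven by $\overline W$ in the filtration of Step 1, and the interval $[0,t_1]$ contributes at most $C\Delta$. Doob's inequality gives
\[
e(t)\le C\int_0^te(s)\,ds+C\Delta+C\Delta\sum_{k=1}^{N-1}E\,w_k(s_k).
\]
By Lemma \ref{actions} ii) and Gronwall's lemma, $e(T)\le C\Delta$. So (\ref{rates}) holds with $\overline X$ in place of $X^u$.

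\medskip
\textbf{Step 4}: removal of the additional randomness.

We encode it in the first Brownian increment. Identify $\A$, as a measurable space, with a Borel subset of $[0,1]$. Let $H_k$ be the conditional distribution function of $a_k$ given $(a_j,\xi_j)_{1\le j<k}$. With new independent uniform variables $\zeta_k$, put
\[
U_k=H_k(a_k-)+\zeta_k\big(H_k(a_k)-H_k(a_k-)\big),\qquad1\le k\le N-1.
\]
This is the distributional transform \cite{Ru}. The variable $U_k$ is uniform and independent of $(a_j,\xi_j,\zeta_j)_{1\le j<k}$, and $a_k=\inf\{r:H_k(r)\ge U_k\}$ almost surely. By Lemma \ref{noise} ii), $\xi_k$ is independent of $(U_1,\xi_1,\dots,\xi_{k-1},U_k)$. Hence $U_1,\xi_1,\dots,U_{N-1},\xi_{N-1}$ are independent. By induction, $a_k$ is almost surely a Borel function of $U=(U_1,\dots,U_{N-1})$ and $\xi_1,\dots,\xi_{k-1}$.

Atomless standard probability spaces are isomorphic up to null sets. So there is a standard Gaussian vector $\xi_0'$ in $\R^d$ that is a function of $U$ and determines $U$ almost surely. Define $W$ by (\ref{BM}), with $\xi'_0$ in place of $\xi_0$. Then $W$ is a Brownian motion, and $u$ belongs to $\mathcal U_N$ for this Brownian motion. Let $X^u$ be the corresponding state.

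After time $t_1$, $W$ and $\overline W$ have the same increments. These increments are Brownian for the filtration generated by $(W,\overline W)$, to which $u$, $X^u$ and $\overline X$ are adapted. Thus $X^u$ and $\overline X$ solve the same MFSDE on $[t_1,T]$. Since the coefficients are bounded,
\[
E\sup_{t\le t_1}|X^u_t-\overline X_t|^2\le C\Delta .
\]
Doob's inequality and Gronwall's lemma extend this bound to $[0,T]$. Together with Step 3, this proves (\ref{rates}). \qed

\begin{remark}
i) For a functional $F$ of the path that is Lipschitz in the uniform norm, (\ref{rates}) gives $|EF(X^u)-EF(X)|\le C\,\mathrm{Lip}(F)\sqrt{\log N/N}$.

ii) Any finite family of continuous functions $\psi$ on $\A$ can be appended to $b$. By Lemma \ref{actions} i), the control then also satisfies
\[
\sup_{t\le T}\Big|\int_0^t\psi(u_s)\,ds-\int_0^t\!\!\int_\A\psi(a)\,\mu_s(da)\,ds\Big|=O(1/N)
\]
almost surely. The constants now depend on the family.
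\end{remark}

\section{Lower bounds}

\subsection{A lower bound for individual relaxed controls}

For a relaxed control $\mu$ with state $X$, define
\[
\gamma(\mu)=E\int_0^T\min_{a\in\A}\big|\overline\Gamma_t-\Gamma(\Theta_t,a)\big|\,dt,\qquad
e_N(\mu)=\inf\Big(E\int_0^T|X^u_t-X_t|^2dt\Big)^{1/2}.
\]
The infimum is over all $u\in\mathcal S_N$ and all couplings. We have $\gamma(\mu)>0$ exactly when, on a set of positive $dt\otimes P$ measure, the martingale measure produces a covariance that no action produces.

\begin{theorem}\label{lower}
Under $\mathbf{(H_1)}$, every relaxed control satisfies
\[
c\,\gamma(\mu)^{5/2}\le\liminf_{N\to\infty}\sqrt N\,e_N(\mu)\le\limsup_{N\to\infty}\sqrt N\,e_N(\mu)\le C.
\]
In particular, $e_N(\mu)$ is of exact order $N^{-1/2}$ whenever $\gamma(\mu)>0$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{main}. For the lower bound, we estimate the covariance from the path, on windows so short that most of them contain no switch.

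\textbf{Step 1}: the realized covariance.

Let $p\ge1$ be an integer, $0<\delta\le1$ and $r=p\delta<T$. For a process $Y$ and $t\le T-r$, put $\Delta_iY=Y_{t+(i+1)\delta}-Y_{t+i\delta}$ and
\[
R_t(Y)=\frac1r\sum_{i=0}^{p-1}\Delta_iY(\Delta_iY)^*,\qquad
\Psi(Y)=E\int_0^{T-r}\min_{a\in\A}\big|R_t(Y)-\Gamma(t,Y_t,E(Y_t),a)\big|\,dt .
\]
The number $\Psi(Y)$ depends only on the law of $Y$.

In (\ref{relaxed}), the matrices $\Delta_iZ(\Delta_iZ)^*-\Delta_i\langle Z\rangle$ are martingale differences with $L^2$ norm at most $C\delta$. The drift changes each product by at most $C\delta^{3/2}$ in $L^1$. Hence
\begin{equation}\label{realized}
E\Big|R_t(X)-\frac1r\int_t^{t+r}\overline\Gamma_s\,ds\Big|\le C\big(p^{-1/2}+\delta^{1/2}\big).
\end{equation}
By Lebesgue's differentiation theorem and dominated convergence, it follows that
\begin{equation}\label{psi1}
\Psi(X)\ge\gamma(\mu)-Cp^{-1/2}-\varepsilon(r),
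\end{equation}
where the function $\varepsilon$ depends only on the data and $\mu$, and $\varepsilon(r)\to0$ as $r\to0$.

\textbf{Step 2}: strict controls.

Let $u\in\mathcal S_N$, and let $A_t$ be the event that $u$ jumps in $(t,t+r]$. Then $\int_0^{T-r}P(A_t)\,dt\le Nr$. For $s\in[t,t+r]$, $\mathbf{(H_1)}$ gives
\[
E\big|\Gamma(s,X^u_s,E(X^u_s),u_s)-\Gamma(t,X^u_t,E(X^u_t),u_t)\big|\le C\big(r^{1/2}+P(A_t)\big).
\]
We apply (\ref{realized}) to the control $u$ and take $a=u_t$ in the minimum. This gives
\begin{equation}\label{psi2}
\Psi(X^u)\le C\big(p^{-1/2}+r^{1/2}+Nr\big).
\end{equation}

\textbf{Step 3}: comparison.

The increments $\Delta_iX$ and $\Delta_iX^u$ have $L^2$ norm at most $C\sqrt\delta$. For any coupling, the Cauchy--Schwarz inequality gives
\[
E|R_t(X)-R_t(X^u)|\le\frac{C\sqrt\delta}{r}\sum_{i=0}^{p}\|X_{t+i\delta}-X^u_{t+i\delta}\|_{L^2}.
\]
Integrating in $t$ and using that $\Gamma$ is Lipschitz in $(x,y)$, we obtain
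\begin{equation}\label{psi3}
|\Psi(X)-\Psi(X^u)|\le C\delta^{-1/2}\Big(E\int_0^T|X^u_t-X_t|^2dt\Big)^{1/2}.
\end{equation}
Choose $\delta=p^{-3/2}/N$, so that $Nr=p^{-1/2}$. Combine (\ref{psi1})--(\ref{psi3}), take the infimum over controls and couplings, and let $N\to\infty$ with $p$ fixed. The result is
\[
\gamma(\mu)\le C_1p^{-1/2}+C_1p^{3/4}\liminf_{N\to\infty}\sqrt N\,e_N(\mu),
\]
with $C_1=C_1(n,d,L,T)$. If $\gamma(\mu)>0$, take $p=\lceil(2C_1/\gamma(\mu))^2\rceil$. Since $\gamma(\mu)\le2L^2T$, we have $p\le C\gamma(\mu)^{-2}$, and the lower bound follows.
\end{proof}

\subsection{The logarithmic factor}

\begin{proposition}\label{log}
Let $n=d=T=1$, $x=0$, $\A=\{1,2\}$, $b=0$, $\sigma=a$ and $\mu_t=\frac12(\delta_1+\delta_2)$. For all large $N$, every $u\in\mathcal U_N$ and every coupling satisfy
\[
E\sup_{t\le1}|X^u_t-X_t|^2\ge c\,\frac{\log N}N .
\]
\end{proposition}

\begin{proof}
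Here $X$ is a Brownian motion with variance $5t/2$. We may assume that the left side is at most $1/100$. Then $E|X_1^u|^2\ge(\sqrt{5/2}-1/10)^2\ge2$. Let $K$ be the number of grid intervals on which $u=2$. Since $E|X^u_1|^2=1+3E(K)/N$, we get $E(K)\ge N/3$. As $K\le N$, it follows that $P(K\ge N/6)\ge1/6$.

Put $\lambda=\sqrt{\log N/N}$ and $B_k=\{|W_{t_{k+1}}-W_{t_k}|\le1.3\lambda\}$, and let $p_N=1-P(B_k)$. Since $1.3^2<2$, we have $Np_N\to\infty$. By successive conditioning,
\[
E\prod_{k:\,u_{t_k}=2}\frac{1_{B_k}}{1-p_N}=1 .
\]
So the probability that $K\ge N/6$ and that $B_k$ occurs for all these $k$ is at most $(1-p_N)^{N/6}$, which tends to $0$. Hence, with probability at least $1/6-o(1)$, some grid increment of $X^u$ exceeds $2.6\lambda$ in absolute value.

On the other hand, the probability that some grid increment of $X$ exceeds $2.4\lambda$ in absolute value is at most $2N^{1-2.4^2/5}$, which also tends to $0$. Thus $\sup_t|X^u_t-X_t|\ge\lambda/10$ with probability at least $1/6-o(1)$, uniformly in the control and the coupling.
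\end{proof}

\begin{remark}
In this example $\gamma(\mu)=3/2$, so Theorem \ref{lower} applies too. Add a second coordinate that starts at $0$ and has drift $a-3/2$ and no noise, and take $h=\min(|x_2|,1)$, $g=0$. Then a relaxed control is optimal if and only if $\mu_t=\frac12(\delta_1+\delta_2)$ almost everywhere. Both lower bounds therefore occur at optimal relaxed controls.
\end{remark}

\subsection{The value}

Two elementary examples show that Corollary \ref{cor} is sharp. The first has two actions and only a terminal cost. The second shows that switching at stopping times does not improve the order in general. Both satisfy $\mathbf{(H_1)}$ and $\mathbf{(H_2)}$.

\begin{proposition}\label{value}
Let $n=d=T=1$ and $b=0$. The following holds for all large $N$.

i) If $\A=\{0,1\}$, $\sigma=a$, $h=0$, $g=|\sin x|$ and the initial point is $\pi/2$, then $V_N-V\ge cN^{-1/2}$.

ii) If $\A=[-1,1]$, $\sigma=1$, $h=|\sin x-a|$, $g=0$ and the initial point is $0$, then $J(u)-V\ge cN^{-1/2}$ for every $u\in\mathcal S_N$.
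\end{proposition}

\begin{proof}
i) Continue a strict control $u$ by the value $1$ after time $1$. By the Dambis--Dubins--Schwarz theorem, $X^u_1=B_\tau$, where $B$ is a Brownian motion started at $\pi/2$ and $\tau=\int_0^1u_t\,dt\le1$ is a stopping time of the time-changed filtration. Let $\ell$ be the sum of the local times of $B$ at the points of $\pi\mathbb Z$. The It\^o--Tanaka formula for $e^{-(1-s)/2}|\sin B_s|$ gives
\begin{equation}\label{tanaka}
J(u)-e^{-1/2}=E\Big[\big(1-e^{-(1-\tau)/2}\big)|\sin B_\tau|+\int_0^\tau e^{-(1-s)/2}\,d\ell_s\Big].
\end{equation}
The right side vanishes if $u=1$ until the state reaches $\{0,\pi\}$ and $u=0$ afterwards. Hence $V\le e^{-1/2}$.

Now let $u\in\mathcal U_N$ with $N\ge4$, so that $\tau$ is a multiple of $\Delta$. Let $\theta$ be the first time at which $B$ is at distance $2\sqrt\Delta$ from $\{0,\pi\}$, and let $\theta'$ be the first multiple of $\Delta$ with $\theta'\ge\theta$. Consider the event
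\[
\Big\{\theta\le\tfrac14,\quad\sup_{\theta\le s\le\theta'}|B_s-B_\theta|\le\sqrt\Delta,\quad\ell_{\theta'+\Delta}-\ell_{\theta'}\ge\sqrt\Delta\Big\}.
\]
By the strong Markov property at $\theta$ and $\theta'$ and by scaling, its probability is bounded below independently of $N$. On this event there are two cases. If $\tau\le\theta'$, then $\tau\le1/2$ and $B_\tau\in[\sqrt\Delta,\pi-\sqrt\Delta]$, so the first term in (\ref{tanaka}) is at least $c\sqrt\Delta$. Otherwise $\tau\ge\theta'+\Delta$, and the second term is at least $c\sqrt\Delta$. Both terms are always nonnegative, so i) follows.

ii) The control $u_t=\sin W_t$ shows that $V=0$. Put $I_t=|\sin W_{t+\delta}-\sin W_t|$. As $\delta\to0$,
\[
\delta^{-1/2}\int_0^{1-\delta}E(I_t)\,dt\longrightarrow\sqrt{2/\pi}\int_0^1E|\cos W_t|\,dt>0 .
\]
So the left side is at least some $c_0>0$ for small $\delta$. Also $E(I_t^2)\le\delta$. For $u\in\mathcal S_N$ we have $\int_0^{1-\delta}P(u_t\ne u_{t+\delta})\,dt\le N\delta$. By the triangle and Cauchy--Schwarz inequalities,
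\[
2J(u)\ge\int_0^{1-\delta}E\big(I_t1_{\{u_t=u_{t+\delta}\}}\big)\,dt\ge\sqrt\delta\,\big(c_0-\sqrt{N\delta}\big).
\]
It suffices to take $\delta=c_0^2/(4N)$.
\end{proof}

\begin{remark}
Two questions are not settled here. The costs in Proposition \ref{value} are not differentiable, and we do not determine the order of $V_N-V$ for smooth data. Proposition \ref{log} concerns the uniform grid, and we do not know whether switching at stopping times removes the logarithm.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AMM} J. Asadzade, S. Meherrem, N. Mahmudov, The relaxed stochastic maximum principle for partially observed mean-field systems with regime switching, arXiv:2612.43373.

\bibitem{BP} K. Back, H. Pedersen, Long-lived information and intraday patterns, J. Financial Markets 1 (1998).

\bibitem{BMM} K. Bahlali, M. Mezerdi, B. Mezerdi, Existence and optimality conditions for relaxed mean-field stochastic control problems, arXiv:1702.00201.

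\bibitem{BG} I. B\'ar\'any, V. S. Grinberg, On some combinatorial questions in finite-dimensional spaces, Linear Algebra Appl. 41 (1981).

\bibitem{El} R. Eldan, Skorokhod embeddings via stochastic flows on the space of Gaussian measures, Ann. Inst. H. Poincar\'e Probab. Statist. 52 (2016).

\bibitem{EM} N. El Karoui, S. M\'el\'eard, Martingale measures and stochastic calculus, Probab. Theory Related Fields 84 (1990).

\bibitem{EKNJ} N. El Karoui, D. H. Nguyen, M. Jeanblanc-Picqu\'e, Compactification methods in the control of degenerate diffusions: existence of an optimal control, Stochastics 20 (1987).

\bibitem{GG} C. Geiss, S. Geiss, On an approximation problem for stochastic integrals where random time nets do not help, Stochastic Process. Appl. 116 (2006).

\bibitem{JPR} E. R. Jakobsen, A. Picarelli, C. Reisinger, Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems, Electron. Commun. Probab. 24 (2019), no. 59.

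\bibitem{Kr} N. V. Krylov, Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies, Electron. J. Probab. 4 (1999), no. 2.

\bibitem{Mel} S. M\'el\'eard, Representation and approximation of martingale measures, Lecture Notes in Control and Inform. Sci. 176, Springer, 1992.

\bibitem{RSZ} C. Reisinger, W. Stockinger, Y. Zhang, Optimal regularity of extended mean field controls and their piecewise constant approximation, preprint (2020).

\bibitem{Ru} L. R\"uschendorf, On the distributional transform, Sklar's theorem, and the empirical copula process, J. Statist. Plann. Inference 139 (2009).

\bibitem{SBD} S. Sager, H. G. Bock, M. Diehl, The integer approximation error in mixed-integer optimal control, Math. Program. 133 (2012).

\end{thebibliography}

\end{document}
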